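# Speed Limits of Performance Preserving Output Integral Action: Exact Values for Single-Input and Regular Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing state feedback for a linear time-varying plant may be extended by the integral of a weighted output without changing its unperturbed behavior. It is determined how fast such an extension can reject matched step disturbances. Lower bounds are derived for the settling time and for the overshoot at a given decay rate. They are governed by trains of rectangular pulses that are nearly invisible at the output, and they hold for every weight and every gain. The bounds are shown to be exact for all single-input plants with bounded coefficients. They are also exact, the overshoot bound in its exponent at large rates, for all regular multi-input loops: those whose coefficients have bounded derivatives of all orders and whose stacked Markov parameters have uniformly full column rank. In both classes, a stabilizing extension exists if and only if the steady-state step response is persistently nonzero, and it can then be chosen to tolerate arbitrarily large scalar gains. In particular, one output can serve any number of inputs.

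## 1 Introduction

Integrating a given output is the standard way of making a control loop reject constant disturbances. For time-invariant plants and controllers, it is well understood when this works: the dc gain has to satisfy a rank condition, see Davison (1976) and Francis and Wonham (1976). The restrictions that zeros impose on the resulting transients are classical as well, see Seron et al. (1997).

Much less is known in the time-varying case. Work on output regulation, such as Zhang and Serrani (2006), Zha and Zhang (2026), and Niu et al. (2026), concentrates on regulator equations and internal models. Performance limits have been studied through analogues of Bode's integral, see Iglesias (2001).

Building on Seeber and Moreno (2020), Seeber and Tranninger (2021) add an integrator to a time-varying state feedback such that all unperturbed trajectories are preserved. Under a positivity condition, the integral gain can be raised without bound. If the integrator is to be driven by a given output, however, a weight for this output has to be found by steering the dual of the nominal loop. They leave the general case of this design open. It is thus natural to ask when a stabilizing weight exists, and how much speed an unlimited gain can actually buy.

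The present paper answers both questions for all single-input plants and for regular multi-input loops in the sense of the abstract. The state is assumed to be measured, and the coefficients are assumed to be known in advance. There are three main findings.

1. Two numbers $T^*$ and $\tau^*$, which depend only on the input-output map of the nominal loop, limit every design. The settling time is at least $T^*$, and a decay rate $\mu$ forces an overshoot constant of at least $e^{\mu\tau^*}$. In the two classes of plants, neither number can be replaced by a larger one.
2. In the same classes, the existence of a stabilizing design is equivalent to a single scalar condition. Neither the positivity condition nor a rank condition on the dc gain is necessary.
3. Finite, nonzero limits are a time-varying phenomenon. In an example where a real zero crosses the origin from right to left, $T^*=2\ln(2+\sqrt3)$ and $\tau^*=\pi$. For the reverse crossing, both limits vanish.

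Several ingredients have well-known origins. The lower bounds rest on Liouville's formula, and their exactness for one input on convex duality, cf. Luenberger (1969). That fast time variation can leave the trace as the only obstruction to stability is the theme of vibrational control, see Meerkov (1980) and Crauel et al. (2007). There, the oscillating term is added directly to the system matrix. Here, it has to be generated through the dual system, possibly from a single output. This is achieved by pole placement with a rank-one term, whose mean is removed by narrow spikes in the spirit of convex integration (Gromov, 1986). The step response filter used in the existence condition is familiar from adaptive observers (Zhang, 2002).

Section 2 collects preliminaries, and Section 3 states the problem. The main results are presented in Section 4 and proven in Section 5. Section 6 comments on implementation, Section 7 treats time-invariant and periodic loops, and Section 8 works out two examples. Section 9 concludes the paper.

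## 2 Preliminaries

Time ranges over $\mathbb R$. All coefficient matrices are measurable and bounded, and differential equations hold almost everywhere. The Euclidean norm and its induced norm are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the spectral radius $\operatorname{sr}(\cdot)$. An interval $[j,j+1]$ with integer $j$ is called a *window*.

A linear system with transition matrix $Z$ is *uniformly exponentially stable (UES)* if $\|Z(t,s)\|\le Ne^{-\mu(t-s)}$ for all $t\ge s$, with some *rate* $\mu>0$ and *overshoot constant* $N$. For $\dot\zeta=-D(t)\zeta$ with $\zeta\in\mathbb R^l$, Liouville's formula and $\det Z\le\|Z\|^l$ give
$$\ln\|Z(t,s)\|\ \ge\ -\frac1l\int_s^t\operatorname{tr}D(\sigma)\,d\sigma .\tag{1}$$

The following bound in the other direction is a variant of standard results on slowly varying systems, cf. Coppel (1978) and Solo (1994).

**Lemma 2.1.** *Let $D$ be bounded and uniformly continuous, and let $\varepsilon>0$. There is a constant $b$ such that, for every $k>0$, the transition matrix of $\dot\zeta=-kD(t)\zeta$ satisfies*
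$$\ln\|Z(t,s)\|\le k\int_s^t\bigl(\operatorname{sr}D(\sigma)+\varepsilon\bigr)d\sigma+b\,(1+t-s),\qquad t\ge s .$$

*Proof.* For every matrix $X$ there is a vector norm in which the induced norm of $X$ is less than $\operatorname{sr}X+\varepsilon$. By continuity of the spectral radius, the same vector norm has this property for all matrices near $X$. Finitely many such neighborhoods cover the closure of the range of $D$. By uniform continuity, there is $\delta>0$ such that $D$ maps every interval of length $\delta$ into one of them. Divide $[s,t]$ into at most $1+(t-s)/\delta$ intervals of length at most $\delta$, and apply Gronwall's inequality on each in the corresponding norm. Every change of norm costs a bounded factor that does not depend on $k$. ∎

## 3 Problem Statement

Consider the plant
$$\dot x=A(t)x+B(t)(u+w),\qquad y=C(t)x,$$
with measured state $x\in\mathbb R^n$, control input $u\in\mathbb R^l$, matched disturbance $w\in\mathbb R^l$, and output $y\in\mathbb R^m$. A nominal feedback $u=-K(t)x$ is given, and $A_K=A-BK$. The following is assumed throughout.

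**Assumption 3.1.** The transition matrix of $\dot x=A_K(t)x$ satisfies $\|\Phi(t,s)\|\le b_0e^{-\alpha(t-s)}$ for $t\ge s$, with $\alpha>0$.

The impulse response of the nominal loop and its steady-state step response are
$$G(t,s)=C(t)\Phi(t,s)B(s),\qquad Y(t)=\int_{-\infty}^tG(t,s)\,ds .$$

### 3.1 Output Integral Action

The controller of Seeber and Tranninger (2021, Section 7.1) is
$$u=-K(t)x+K_I\bigl(v-H(t)x\bigr),\qquad \dot v=M(t)y .\tag{2}$$
The *gain* $K_I\in\mathbb R^{l\times l}$ is constant and invertible. The *weight* $M(t)\in\mathbb R^{l\times m}$ is bounded and measurable, and $H$ is a bounded solution of the dual equation
$$\dot H+HA_K=MC .\tag{3}$$
By Assumption 3.1, there is exactly one such solution $H_M$. This solution and the product $Q_M=H_MB$ are given by
$$H_M(s)=-\int_s^\infty M(t)C(t)\Phi(t,s)\,dt,\qquad Q_M(s)=-\int_s^\infty M(t)G(t,s)\,dt .\tag{4}$$
The same notation is used for weights consisting of a single row.

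Let $z=u+Kx+w$ be the uncompensated part of the disturbance. Equation (3) yields $\frac{d}{dt}(v-H_Mx)=-Q_Mz$. While $w$ is constant, the closed loop is therefore
$$\dot x=A_K(t)x+B(t)z,\qquad \dot z=-K_IQ_M(t)z .\tag{5}$$
Denote the transition matrix of the second equation by $\Psi$. With $v(t_0)=H_M(t_0)x(t_0)$ and $w=0$, one has $z=0$, so the nominal performance is preserved. If $w$ then jumps to $w_0$ at time $s$, the result is $z(t)=\Psi(t,s)w_0$.

A design $(M,K_I)$ is called *stabilizing* if the second equation of (5) is UES. By the triangular structure, this is equivalent to UES of the closed loop. It implies bounded-input bounded-state stability and asymptotic rejection of convergent disturbances, as in Seeber and Tranninger (2021, Section 5).

**Remark 3.2.** Equation (3) is forced by performance preservation. Any law $u=-F(t)x+K_Iv$, $\dot v=M(t)y$ with bounded $F$ and invertible $K_I$ can be written as (2). If it reproduces every nominal trajectory for a suitable $v(t_0)$, then $v=Hx$ along all of them. Differentiating this identity gives (3).

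The goal is to find the best possible bounds on $\Psi$, uniformly in the time $s$ at which the step occurs. Two measures of speed are used. One is the overshoot constant at a given rate. The other is the *settling time*: a design *settles within* $T>0$ if there is $q\in(0,1)$ such that $\|\Psi(t,s)\|\le q$ whenever $t-s\ge T$.

### 3.2 Regular Loops

For smooth coefficients, set $C_0=C$ and $C_{i+1}=\dot C_i+C_iA_K$. Then $\partial_t^iG(t,s)=C_i(t)\Phi(t,s)B(s)$, and $P_i=C_iB$ are the Markov parameters.

**Definition 3.3.** The nominal loop is *regular* if $A_K$, $B$, $C$ have bounded derivatives of all orders, and there are an integer $\bar r$ and $\beta>0$ such that
$$\sum_{i=0}^{\bar r}P_i(t)^{\mathrm T}P_i(t)\succeq\beta I\quad\text{for all }t .\tag{6}$$

Condition (6) says that every input direction shows up in some derivative of the output. It holds, for example, if $B$ and the stacked matrix of $C_0,\dots,C_{n-1}$ both have uniformly full column rank. It requires neither a well-defined relative degree nor $m\ge l$.

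## 4 Speed Limits of Output Integral Action

This section defines the two limits and states the main results.

### 4.1 Pulse Trains

A *pulse train* is a signal with a given finite representation
$$p=\sum_i\gamma_i\mathbf 1_{[s_i,t_i]},\qquad \gamma_i\ge0,\quad s_i\le t_i .$$
The pulses may overlap. Its response and its *visibility* are
$$Y_p(t)=\int_{-\infty}^tG(t,s)p(s)\,ds,\qquad \mathcal V(p)=\int_{\mathbb R}\|Y_p(t)\|_F\,dt .$$
The $j$-th column of $Y_p$ is the output of the nominal loop when $p$ is applied at the $j$-th input.

**Definition 4.1.** The *settling limit* $T^*$ is the infimum of all $T>0$ for which there is a constant $R$ such that
$$\sum_i\gamma_i(t_i-s_i)\le R\,\mathcal V(p)\tag{7}$$
for all pulse trains whose pulses have length at least $T$. The *dead time* $\tau^*$ is the infimum of all $\tau\ge0$ for which there is a constant $R$ such that
$$\sum_i\gamma_i(t_i-s_i-\tau)\le R\,\mathcal V(p)\tag{8}$$
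for all pulse trains. The infimum of the empty set is $\infty$.

Both conditions persist when $T$ or $\tau$ is increased. If a nonzero train is invisible, i.e., $\mathcal V(p)=0$, then $T^*$ is at least the length of its shortest pulse, and $\tau^*$ is at least its mean pulse length, weighted by the $\gamma_i$. The constant $R$ extends this to trains that are only nearly invisible.

### 4.2 Exact Limits

**Theorem 4.2.**

*(a) For every plant, weight, and gain, a design that settles within $T$ has $T\ge T^*$. If $\Psi$ has rate $\mu>0$ and overshoot constant $N$, then $N\ge e^{\mu\tau^*}$.*

*(b) Suppose that $l=1$ or that the loop is regular. For every $T>T^*$, there are a weight and a number $k_0\ge0$ such that every gain $K_I=kI$ with $k>k_0$ yields*
$$\|\Psi(t,s)\|\le e^{-k(t-s)}\quad\text{whenever }t-s\ge T .$$
*Likewise, for every $\tau>\tau^*$, there are a weight and a number $k_0\ge0$ such that every such gain yields*
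$$\|\Psi(t,s)\|\le e^{-k(t-s-\tau)}\quad\text{for all }t\ge s .$$
*For $l=1$, both statements hold with $k_0=0$.*

The proof is given in Section 5.2. The weights in (b) do not depend on $k$, so the controller is tuned by one gain without an upper bound.

**Remark 4.3.** Under the conditions of (b), $T^*$ is the infimum of all achievable settling times, whatever tolerance $q$ is prescribed. Let $N^*(\mu)$ be the infimum of the overshoot constants achievable at rate $\mu$. Then $N^*(\mu)=e^{\mu\tau^*}$ for every $\mu>0$ if $l=1$, and $\mu^{-1}\ln N^*(\mu)\to\tau^*$ as $\mu\to\infty$ for regular loops.

### 4.3 Existence Condition

**Theorem 4.4.** *For every plant, $T^*\le\tau^*$. Each of the two numbers is finite if and only if there is $T_Y>0$ such that*
$$\inf_t\int_t^{t+T_Y}\|Y(\sigma)\|_F^2\,d\sigma>0 .\tag{9}$$
*Condition (9) is necessary for a stabilizing design to exist. If $l=1$ or the loop is regular, it is also sufficient, and one weight then gives the rate $k$ for all sufficiently large gains $K_I=kI$.*

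The proof is given in Section 5.2. Condition (9) concerns the norm of $Y$ and not its rank. Some assumption is needed for sufficiency when $l\ge2$, because (9) does not even exclude a zero column of $B$.

### 4.4 Reduction to the Trace

For several inputs, both theorems rest on the following result. It states that, at high gain, the bound (1) associated with any weight can almost be attained by another weight.

**Theorem 4.5.** *Suppose that $l=1$ or that the loop is regular. For every weight $M_0$ and every $\varepsilon>0$, there are a weight $M$ and a number $k_0\ge0$ such that the design $(M,kI)$ satisfies*
$$\ln\|\Psi(t,s)\|\le-\frac kl\int_s^t\operatorname{tr}Q_{M_0}(\sigma)\,d\sigma+k\varepsilon\,(1+t-s)\tag{10}$$
*for all $k>k_0$ and $t\ge s$.*

For $l=1$, this is immediate with $M=M_0$ and $k_0=0$. The case $l\ge2$ is proven in Sections 5.3 to 5.5.

## 5 Analysis

The achievable traces of $Q_M$ are characterized first. Theorems 4.2 and 4.4 are then deduced from Theorem 4.5, whose proof takes up the rest of the section.

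### 5.1 Achievable Traces

By (4) and Fubini's theorem, every bounded scalar signal $p$ of compact support satisfies
$$\int_{\mathbb R}p(s)\operatorname{tr}Q_M(s)\,ds=-\int_{\mathbb R}\operatorname{tr}\bigl(M(t)Y_p(t)\bigr)\,dt .\tag{11}$$

**Lemma 5.1.** *Let $\mathcal S$ be a set of compact intervals, let $\varphi$ be a real function on $\mathcal S$, and let $R\ge0$. There is a weight with $\|M(t)\|_F\le R$ and*
$$\int_s^t\operatorname{tr}Q_M\ \ge\ \varphi(s,t)\quad\text{for all }[s,t]\in\mathcal S$$
*if and only if $\sum_i\gamma_i\varphi(s_i,t_i)\le R\,\mathcal V(p)$ for all pulse trains built from intervals in $\mathcal S$.*

*Proof.* The maximum of the right-hand side of (11) over all weights with $\|M(t)\|_F\le R$ equals $R\,\mathcal V(p)$. This proves necessity.

These weights form a weak* compact subset of $L^\infty$. By (11), each constraint is weak* closed. For sufficiency, it is thus enough to satisfy finitely many constraints, say those for $[s_i,t_i]$, $i=1,\dots,J$.

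The vectors $\bigl(\int_{s_i}^{t_i}\operatorname{tr}Q_M\bigr)_i$ form a compact convex set in $\mathbb R^J$. If it misses the shifted orthant $\{\xi:\xi_i\ge\varphi(s_i,t_i)\}$, the two sets are strictly separated by a vector $\gamma$, which must be nonnegative. For the corresponding train, this means $R\,\mathcal V(p)<\sum_i\gamma_i\varphi(s_i,t_i)$, a contradiction. ∎

Weights may be scaled. Hence, for any fixed $a>0$, condition (7) holds for some $R$ exactly if some weight satisfies
$$\int_s^t\operatorname{tr}Q_M\ge a(t-s)\quad\text{whenever }t-s\ge T .\tag{12}$$
Similarly, (8) holds for some $R$ exactly if some weight satisfies
$$\int_s^t\operatorname{tr}Q_M\ge a(t-s-\tau)\quad\text{for all }t\ge s .\tag{13}$$

### 5.2 Speed Limits and Existence

*Proof of Theorem 4.2.* (a) Since $K_IQ_M=Q_{K_IM}$, one may assume $K_I=I$.

Suppose that the design settles within $T$. An interval of length $t-s\ge T$ splits into at least $(t-s)/(2T)$ intervals of length at least $T$. Thus $\|\Psi(t,s)\|\le q^{(t-s)/(2T)}$. By (1), inequality (12) holds with $a=l\ln(1/q)/(2T)$, so $T\ge T^*$.

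If $\Psi$ has rate $\mu$ and overshoot constant $N$, then (1) gives (13) with $a=l\mu$ and $\tau=\mu^{-1}\ln N$. Hence $\mu^{-1}\ln N\ge\tau^*$.

(b) For $T>T^*$, take $M_0$ satisfying (12) with $a=2l$. Apply Theorem 4.5 with $\varepsilon=T/(1+T)$. For $t-s\ge T$, one has $\varepsilon(1+t-s)\le t-s$, and (10) gives the first claim.

For $\tau>\tau^*$, choose $\tau'\in(\tau^*,\tau)$ and $\varepsilon\in(0,1)$ with $\tau'+\varepsilon\le(1-\varepsilon)\tau$. Take $M_0$ satisfying (13) with $\tau'$ and $a=l$. Then (10) yields
$$\ln\|\Psi(t,s)\|\le-k(1-\varepsilon)(t-s-\tau).$$
Dividing the weight by $1-\varepsilon$ gives the second claim. ∎

*Proof of Theorem 4.4.* If (8) holds and $T>\tau$, then every pulse of length at least $T$ satisfies $t_i-s_i-\tau\ge(1-\tau/T)(t_i-s_i)$. This gives (7), and hence $T^*\le\tau^*$.

The matrix $\Pi(t)=\int_{-\infty}^t\Phi(t,s)B(s)\,ds$ is bounded and satisfies $\dot\Pi=A_K\Pi+B$ and $Y=C\Pi$. With (3), one obtains $\frac d{dt}(H_M\Pi)=MY+Q_M$. For each weight, there is thus a constant $b$ such that
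$$\Bigl|\int_s^t\operatorname{tr}Q_M+\int_s^t\operatorname{tr}(MY)\Bigr|\le b\quad\text{for all }t\ge s .\tag{14}$$

If (9) holds, then $M=-Y^{\mathrm T}$ satisfies (13) for some $a>0$ and some finite $\tau$. Thus $\tau^*<\infty$.

If $T^*<\infty$, take a weight satisfying (12) with $a=1$, and let $T_Y\ge\max\{T,b+1\}$. By (14),
$$\sup_\sigma\|M(\sigma)\|_F\int_t^{t+T_Y}\|Y\|_F\ \ge\ 1\quad\text{for all }t,$$
and the Cauchy–Schwarz inequality gives (9). The remaining statements follow from Theorem 4.2. ∎

### 5.3 Rank-One Oscillations

The next lemma shows that, on most short intervals, the dual system can reproduce a prescribed zero-mean waveform in one direction. This direction is dictated by the plant.

**Lemma 5.2.** *Let the loop be regular, let $\psi$ be smooth with compact support in $(0,1)$ and zero integral, and let $\eta\in(0,1)$. Then every window contains finitely many disjoint intervals $I_\nu=(a_\nu,a_\nu+\delta_\nu)$, called cells, with $\delta_\nu\le\eta$ and total length at least $1-\eta$, for which the following holds.*

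*There are unit rows $c_\nu\in\mathbb R^{1\times l}$ and row weights $m_\nu$, supported in $I_\nu$ and bounded uniformly over all cells of all windows, such that*
$$\sum_{I_\nu\subset[j,j+1]}\bigl\|Q_{m_\nu}(t)-\psi_\nu(t)c_\nu\bigr\|\le\eta\min\{1,e^{-\alpha(j-t)}\}\tag{15}$$
*for all $j$ and $t$, where $\psi_\nu(t)=\psi\bigl((t-a_\nu)/\delta_\nu\bigr)$. The sum vanishes for $t\ge j+1$.*

*Proof.* The statement is first reduced to a single window. Shift the coefficients $(A_K,B,C)$ from each window to $[0,1]$. By the Arzelà–Ascoli theorem, these triples have a compact closure $\mathcal H$ in $C^\infty([0,1])$, and every element of $\mathcal H$ satisfies (6). For a fixed row weight supported in $[0,1]$, the matrices (4) on $[0,1]$ depend continuously on the triple.

It suffices to find, for each element of $\mathcal H$, cells, rows, and weights such that
$$\max_{t\in[0,1]}\sum_\nu\|Q_{m_\nu}(t)-\psi_\nu(t)c_\nu\|<\eta,\qquad b_0\sup_{\mathbb R}\|B\|\sum_\nu\|H_{m_\nu}(0)\|<\eta .\tag{16}$$
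Indeed, the same data then satisfy (16) in a neighborhood of that element. Finitely many sets of data therefore serve all windows, which gives the uniform bound. For $t<j$, inequality (15) follows from $Q_{m_\nu}(t)=H_{m_\nu}(j)\Phi(j,t)B(t)$.

Fix an element of $\mathcal H$. For $t_0\in[0,1]$, let $r=r(t_0)\le\bar r$ be the least index with $P_r(t_0)\ne0$. Discard the countably many points that are isolated zeros of one of $P_0,\dots,P_{\bar r}$. At every remaining $t_0$, the functions $P_i$ with $i<r$ have zeros accumulating at $t_0$, so all their derivatives vanish there.

For small $\vartheta>0$, the set $E$ of remaining points at which some row of $P_r(t_0)$ has norm at least $\vartheta$ has measure greater than $1-\eta$. Divide $[0,1]$ into open intervals of equal length $\delta\le\eta$, and take as cells those that meet $E$.

In a cell $I_\nu$, pick $t_0\in E$ and a row $e$ with $\|e\|\le1/\vartheta$ such that $c_\nu=eP_r(t_0)$ is a unit row. Define
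$$m_\nu=(-1)^r\psi_\nu^{(r+1)}e,\qquad \hat H=\sum_{i=0}^r(-1)^i\psi_\nu^{(i)}\,eC_{r-i} .$$
By the recursion for $C_i$, the expression $\dot{\hat H}+\hat HA_K$ telescopes to $m_\nu C+\psi_\nu eC_{r+1}$. Comparison with (3) gives
$$H_{m_\nu}(t)=\hat H(t)+\int_t^1\psi_\nu(\sigma)\,eC_{r+1}(\sigma)\Phi(\sigma,t)\,d\sigma .$$

In the following estimates, the constants depend neither on the cell nor on $\delta$. The integral vanishes to the right of the cell and is $O(\delta)$ on it. To the left of the cell it is $O(\delta^2)$, because $\psi_\nu$ has zero integral and the other factor is Lipschitz in $\sigma$.

The term $\hat H$ vanishes outside the cell. On the cell, for $1\le i\le r$, one has $\psi_\nu^{(i)}=O(\delta^{-i})$, while Taylor's theorem gives $P_{r-i}=O(\delta^{\bar r+1})$. Hence $\hat HB=\psi_\nu c_\nu+O(\delta)$.

There are at most $1/\delta$ cells, so both sums in (16) are $O(\delta)$. Choosing $\delta$ small completes the proof. ∎

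### 5.4 Pointwise Observability

A rank-one term $gc$ can assign the eigenvalues of a matrix $X$ if the pair $(c,X)$ is observable. Let $\Delta(c,X)$ be the determinant of the matrix with rows $c,cX,\dots,cX^{l-1}$. The next lemma provides observability at most times, with a margin that does not depend on the directions $c$.

**Lemma 5.3.** *Let the loop be regular, let $M_0$ be a weight, and let $\varepsilon\in(0,1)$. There is $\theta>0$ with the following property. For every measurable family of unit rows $c(t)$, there is a weight $M_1$ with $\|M_1-M_0\|\le1$ and $\|Q_{M_1}-Q_{M_0}\|\le\varepsilon$ at all times, such that the set*
$$\{t:\ |\Delta(c(t),Q_{M_1}(t))|<\theta\}\tag{17}$$
*has measure at most $2\varepsilon$ in every window.*

*Proof.* On $[j,j+1)$, set
$$M_1(t)=M_0(t)-\Xi_j\Phi(t,j)^{\mathrm T}C(t)^{\mathrm T} .$$
The matrices $\Xi_j$ are taken from a closed ball $\mathcal B\subset\mathbb R^{l\times n}$ around zero, which is so small that the two norm bounds always hold. For $t\in[j,j+1]$, formula (4) gives
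$$Q_{M_1}(t)=Q'(t)+\Xi_jS(t),\qquad S(t)=\int_t^{j+1}\Phi(\sigma,j)^{\mathrm T}C(\sigma)^{\mathrm T}G(\sigma,t)\,d\sigma .$$
Here, $Q'$ is bounded and depends only on $M_0$ and on the $\Xi_i$ with $i>j$. Moreover,
$$B(t)^{\mathrm T}\Phi(j,t)^{\mathrm T}S(t)=\int_t^{j+1}G(\sigma,t)^{\mathrm T}G(\sigma,t)\,d\sigma .$$

This Gramian is uniformly positive definite for $t\le j+1-\varepsilon$. Otherwise, there would be times $t_i$ and unit vectors $d_i$ such that $G(t_i+\cdot,t_i)d_i\to0$ in $L^2(0,\varepsilon)$. These functions have uniformly bounded derivatives of every order, so all their derivatives would tend to zero as well. This contradicts (6).

For such $t$, the triple $(c(t),Q'(t),S(t))$ therefore lies in a fixed compact set on which $c$ is a unit row and $S$ has full column rank. For each triple in this set, $\Xi\mapsto Q'+\Xi S$ maps onto $\mathbb R^{l\times l}$. Thus $\Delta(c,Q'+\Xi S)$ is a nonzero polynomial in $\Xi$.

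Let $\Xi$ be uniformly distributed in $\mathcal B$. The probability of $|\Delta(c,Q'+\Xi S)|\le\theta$ is upper semicontinuous in the triple and decreases to zero as $\theta\downarrow0$. By Dini's theorem, there is $\theta>0$ for which it is at most $\varepsilon$ on the whole compact set.

By Fubini's theorem, for any choice of the later matrices, some $\Xi_j$ makes the measure of (17) in $[j,j+1-\varepsilon]$ at most $\varepsilon$. Any finite number of windows can thus be handled by choosing the $\Xi_j$ backward in time.

Finally, $Q_{M_1}(t)$ depends continuously on $(\Xi_j)_j$ in the compact product space $\mathcal B^{\mathbb Z}$. By Fatou's lemma, the requirement for each window defines a closed subset of this space. All requirements can therefore be met simultaneously. ∎

### 5.5 Equalization of the Eigenvalues

*Proof of Theorem 4.5.* Let $l\ge2$ and $\varepsilon\in(0,1)$. Write $\lambda=\operatorname{tr}Q_{M_0}/l$ and $\bar q=\sup_t\|Q_{M_0}(t)\|$. The constants $b_1,b_2$ below depend only on $l$ and $\bar q$. A weight will be constructed such that
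$$\int_j^{j+1}\operatorname{sr}\bigl(Q_M(t)-\lambda(t)I\bigr)\,dt\le b_2\varepsilon\quad\text{for all }j .\tag{18}$$

*Step 1: Waveform and bounds.* Choose a smooth $\psi\le1$ with compact support in $(0,1)$ and zero integral, which equals one on $[0,1]$ except on a set of measure at most $\varepsilon^2$. Such a function is a plateau with a narrow, deep spike. Since $\int_0^1(1-\psi)=1$, Hölder's inequality gives
$$\int_0^1(1-\psi)^{1/i}\le\varepsilon^{2(1-1/i)}\le\varepsilon\quad\text{for }i\ge2 .\tag{19}$$

Take $\theta$ from Lemma 5.3. By Ackermann's formula, there is a constant $\Lambda$ with the following property. Whenever $\|X\|\le\bar q+1$, $\|c\|=1$, and $|\Delta(c,X)|\ge\theta$, there is a column $g$ with $\|g\|\le\Lambda$ such that all eigenvalues of $X+gc$ equal $\operatorname{tr}X/l$.

*Step 2: The weight.* Apply Lemma 5.2 with some $\eta\le\varepsilon$, which is fixed below. Let $c(t)=c_\nu$ on each cell, and let $c(t)$ be a fixed unit row elsewhere. Take $M_1$ from Lemma 5.3.

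Call a cell *active* if it contains a point $t_\nu$ outside the set (17). The active cells cover each window up to a set of measure at most $3\varepsilon$. For an active cell, let $X_\nu=Q_{M_1}(t_\nu)$ and $\lambda_\nu=\operatorname{tr}X_\nu/l$, and let $g_\nu$ be the column from Step 1 for $(c_\nu,X_\nu)$. Define
$$M=M_1+\sum_{\nu\ \text{active}}g_\nu m_\nu .$$
This weight is bounded, because the $m_\nu$ are uniformly bounded and have disjoint supports.

By (3) and $\|M_1-M_0\|\le1$, the function $Q_{M_1}$ is Lipschitz with a constant that does not depend on $\eta$. Summing (15) over all windows therefore gives
$$Q_M(t)=\begin{cases}X_\nu+\psi_\nu(t)g_\nu c_\nu+O(\eta)&\text{on an active cell }I_\nu,\\ Q_{M_1}(t)+O(\eta)&\text{elsewhere.}\end{cases}$$
On active cells, also $|\lambda(t)-\lambda_\nu|\le\varepsilon+O(\eta)$.

The constants in these error terms do not depend on $\eta$. All matrices involved lie in a bounded set that does not depend on $\eta$ either, and the spectral radius is uniformly continuous on this set. Hence $\eta$ can be fixed so small that
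$$\operatorname{sr}(Q_M-\lambda I)\le\operatorname{sr}\bigl(X_\nu-\lambda_\nu I+\psi_\nu g_\nu c_\nu\bigr)+3\varepsilon\tag{20}$$
on active cells, and $\operatorname{sr}(Q_M-\lambda I)\le2\bar q+2$ elsewhere.

*Step 3: The spikes.* The matrix $X_\nu-\lambda_\nu I$ has zero trace. Its characteristic polynomial is thus $\zeta^l+d_2\zeta^{l-2}+\dots+d_l$, where $|d_i|^{1/i}\le b_1$.

Since $g_\nu c_\nu$ has rank at most one, the characteristic polynomial of $X_\nu-\lambda_\nu I+\psi_\nu g_\nu c_\nu$ is affine in $\psi_\nu$. It equals $\zeta^l$ for $\psi_\nu=1$, so it is
$$\zeta^l+(1-\psi_\nu)\bigl(d_2\zeta^{l-2}+\dots+d_l\bigr).$$
Every root of a polynomial $\zeta^l+\sum_ie_i\zeta^{l-i}$ has modulus at most $2\max_i|e_i|^{1/i}$. The spectral radius on the right of (20) is therefore at most
$$2b_1\sum_{i=2}^l(1-\psi_\nu)^{1/i}.$$
By (19), its mean over the cell is at most $2b_1l\varepsilon$. It is essential here that the term $i=1$ is absent. Adding the contributions of the active cells and of the rest of the window proves (18).

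*Step 4: High gain.* The matrix $\Psi(t,s)$ equals $\exp\bigl(-k\int_s^t\lambda\bigr)$ times the transition matrix of $\dot\zeta=-k(Q_M-\lambda I)\zeta$. The function $Q_M-\lambda I$ is bounded and Lipschitz, and $[s,t]$ is covered by at most $t-s+2$ windows. Lemma 2.1 and (18) give, for $k>b/\varepsilon$,
$$\ln\|\Psi(t,s)\|\le-k\int_s^t\lambda+k\,(2b_2+2)\,\varepsilon\,(1+t-s).$$
Since $b_2$ does not depend on $\varepsilon$, this proves (10) after renaming $\varepsilon$. ∎

## 6 Implementation Issues

### 6.1 Choice of the Weight

Conditions (12) and (13) are linear in $M$. For a single input, the design is thus a convex feasibility problem. In general, it uses future values of the coefficients, as does (4).

The weight in Theorem 4.5, and hence in Theorem 4.2, can be taken to be smooth. Indeed, any weight can be approximated in $L^1$, uniformly over all windows, by smooth weights with the same bound. By (4), this changes $Q_M$ by a uniformly small amount, which is absorbed in (10) for $l=1$ and in (18) otherwise.

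For $l\ge2$, the constructed weights are large and oscillate rapidly. They show that the limits are exact, but nothing is claimed about their sensitivity to noise or model errors.

### 6.2 Saturation

Let $u^*$ be the input that is actually applied to the plant. The anti-windup law $\dot v=My+Q_M(u^*-u)$ of Seeber and Tranninger (2021, Section 6.1) leaves the second equation of (5) unchanged. All bounds on $\Psi$ therefore remain valid with it, although they no longer imply stability of the plant.

## 7 Special Cases

### 7.1 Time-Invariant Loops

For a time-invariant loop, $Y=-CA_K^{-1}B$ is the dc gain. Regularity means that no nonzero constant vector $d$ satisfies $C(sI-A_K)^{-1}Bd\equiv0$.

**Corollary 7.1.** *A regular time-invariant loop admits a stabilizing controller (2), with a possibly time-varying weight, if and only if its dc gain is not the zero matrix. In that case, $T^*=\tau^*=0$.*

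*Proof.* Condition (9) reduces to $Y\ne0$. The constant weight $M=-Y^{\mathrm T}$ gives $Q_M=Y^{\mathrm T}Y$, so (13) holds with $\tau=0$. ∎

**Remark 7.2.** A constant weight gives $Q_M=-MY$, which can be stabilizing only if $Y$ has rank $l$. Time-varying weights remove this requirement. There is no conflict with the classical rank conditions, because the controller (2) is time-varying, uses the measured state, and is only asked to reject matched disturbances.

### 7.2 Periodic Loops

Let the coefficients have period $\omega$. A *blocking signal* is a nonzero, nonnegative, $\omega$-periodic function $p$ of locally bounded variation with $Y_p=0$ almost everywhere. Let $\operatorname{var}^+p$ be its upward variation over one period.

**Proposition 7.3.** *For every periodic loop,*
$$\tau^*=\sup_{p\ \text{blocking}}\ \frac{\int_0^\omega p}{\operatorname{var}^+p},$$
*where the supremum is zero if there is no blocking signal, and the quotient is infinite if $p$ is constant.*

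*Proof.* Let $\tau>\tau^*$, and take a weight satisfying (13) with $a=1$. Let $p$ be blocking and $p_J=p\,\mathbf 1_{[0,J\omega]}$. By the coarea formula, almost every superlevel set of $p_J$ is, up to a null set, a finite union of intervals. The number of these intervals, integrated over all levels, is the upward variation of $p_J$. Applying (13) to each interval gives
$$\int p_J\operatorname{tr}Q_M\ \ge\ J\int_0^\omega p-\tau\bigl(J\operatorname{var}^+p+\sup p\bigr).$$
The response to $p_J$ consists only of exponentially decaying transients starting at $0$ and $J\omega$. By (11), the left-hand side is thus bounded in $J$. Letting $J\to\infty$ yields $\int_0^\omega p\le\tau\operatorname{var}^+p$.

Conversely, let $0<\tau<\tau^*$. For every $R>0$, some train $p$ violates (8). Normalize it to have integral one, so that $\sum_i\gamma_i<1/\tau$ and $\mathcal V(p)<1/R$. Over one period, the signal $\sum_{j\in\mathbb Z}p(\cdot+j\omega)$ has integral one, upward variation at most $1/\tau$, and a response of $L^1$ norm at most $1/R$. By Helly's selection theorem, these signals converge along a sequence $R\to\infty$ to a blocking signal whose quotient is at least $\tau$. ∎

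## 8 Examples

Both examples use a normalized cascade of two tanks, with $K=0$ and
$$A=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$
The bounded solutions of (3) are $H=[\,f\quad f-\dot f\,]$ with $M=-\ddot f+2\dot f-f$, where $f(t)\in\mathbb R^l$ is any bounded function with two bounded derivatives.

### 8.1 A Zero Crossing the Origin

Let $l=1$ and $B=[\,-1-a(t)\quad 1\,]^{\mathrm T}$. The frozen transfer function is $(s-a)/(s+1)^2$, and $Q_M=-\dot f-af$.

For $a=\tanh t$, the zero moves from left to right. The choice $f=-\tanh t$ gives $Q_M\equiv1$, and therefore $T^*=\tau^*=0$.

For $a=-\tanh t$, the same frozen systems are passed in reverse order. It will be shown that
$$T^*=2\ln(2+\sqrt3)\approx2.63,\qquad \tau^*=\pi .\tag{21}$$
The signal $p=\operatorname{sech}t$ satisfies $\dot p=ap$, so $pQ_M=-\frac d{dt}(pf)$. Every weight thus obeys
$$\int_{\mathbb R}p\,Q_M=0 .\tag{22}$$
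Conversely, every smooth $Q$ that is constant outside a compact set and satisfies (22) is obtained from $f(t)=-p(t)^{-1}\int_{-\infty}^tpQ$.

For $\xi\in(0,1)$, let $s_\xi=-\operatorname{arsech}\xi$ and $t_\xi=\operatorname{arsech}(1-\xi)$. Then $p=\int_0^1\mathbf 1_{[s_\xi,t_\xi]}\,d\xi$, and (22) becomes the conservation law
$$\int_0^1\ln\Psi(t_\xi,s_\xi)\,d\xi=0,$$
valid for every weight and gain. The length $t_\xi-s_\xi$ has mean $\int p=\pi$, and it attains its minimum $2\ln(2+\sqrt3)$ at $\xi=1/2$. No design can therefore settle within a shorter time, and every exponential bound has $\ln N\ge\pi\mu$. By Theorem 4.2(b), the two limits are at least the values in (21).

For the reverse inequalities, let $\chi\ge0$ be a smooth bump with integral one and support in $[-\varepsilon,\varepsilon]$. The function $Q=1-\gamma\chi$ satisfies (22) for a value of $\gamma$ that tends to $\pi$ as $\varepsilon\to0$. Since $\int_s^tQ\ge t-s-\gamma$, this gives $\tau^*\le\pi$.

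Next, let $d>\ln(2+\sqrt3)$, so that $2p(d)<1$. For small $\varepsilon$, the function
$$Q(t)=1+\gamma\bigl[\chi(t+d)-\chi(t)+\chi(t-d)\bigr]$$
satisfies (22) for some $\gamma>0$. An interval of length at least $2d+2\varepsilon$ that meets the middle bump contains one of the outer bumps. Hence $\int_s^tQ\ge t-s$ for all intervals of at least this length, and $T^*\le2d+2\varepsilon$. This proves (21).

### 8.2 Two Inputs and One Output

Let $B=I$, so that each tank has its own pump and its own disturbance, while only the lower level is integrated. The loop is regular and has the dc gain $[\,1\quad1\,]$.

No constant weight is stabilizing. Moreover, $Q_M[\,1\quad{-1}\,]^{\mathrm T}=\dot f$ has a bounded primitive for every weight. The stability condition of Seeber and Tranninger (2021, Section 4.2), which requires the smallest eigenvalue of $Q_M+Q_M^{\mathrm T}$ to have a positive mean, therefore cannot be met either.

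Nevertheless, Corollary 7.1 gives $T^*=\tau^*=0$, and the construction is explicit. Extend $\psi$ from (19) periodically, let $\Gamma$ be a periodic primitive of it, and choose $f=[\,1+\delta\Gamma(t/\delta)\quad1\,]^{\mathrm T}$. Then
$$Q_M(t)=\begin{bmatrix}1&1-\psi(t/\delta)\\1&1\end{bmatrix}+O(\delta).$$
The leading matrix has the eigenvalues $1\pm\sqrt{1-\psi}$. One of them is negative during the spikes, but the mean of $\sqrt{1-\psi}$ is at most $\varepsilon$. By Lemma 2.1, for small $\varepsilon$ and then small $\delta$, both disturbances are rejected at a rate close to $k$ for all sufficiently large $k$.

## 9 Conclusion and Outlook

Lower bounds on the settling time and on the overshoot of performance preserving output integral action were derived for arbitrary bounded linear time-varying plants. They were shown to be exact for single-input plants and, with the overshoot bound understood at large rates, for regular multi-input loops. In both classes, a persistently nonzero step response is necessary and sufficient for stabilization, and it already permits an unlimited scalar gain.

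Several questions remain for multiple inputs. The results do not cover loops that are not regular, they do not give the optimal overshoot at a fixed finite rate, and they provide stability only for scalar gains. It would also be of interest to know how the limits change when the weight is restricted in size or has to be computed without preview.

## References

Coppel, W. A. (1978). *Dichotomies in Stability Theory*. Springer.

Crauel, H., Damm, T., Ilchmann, A. (2007). Stabilization of linear systems by rotation. *Journal of Differential Equations* 234, 412–438.

Davison, E. J. (1976). Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem. *IEEE Transactions on Automatic Control* 21, 35–47.

Francis, B. A., Wonham, W. M. (1976). The internal model principle of control theory. *Automatica* 12, 457–465.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

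Iglesias, P. A. (2001). Tradeoffs in linear time-varying systems: An analogue of Bode's sensitivity integral. *Automatica* 37, 1541–1550.

Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley.

Meerkov, S. M. (1980). Principle of vibrational control: Theory and applications. *IEEE Transactions on Automatic Control* 25, 755–762.

Niu, Z., Astolfi, D., Scarciotti, G. (2026). On the solvability of quasi-regulator equations in non-smooth output regulation. arXiv:2605.28665.

Seeber, R., Moreno, J. A. (2020). Performance preserving integral extension of linear and homogeneous state-feedback controllers. *IFAC-PapersOnLine* 53(2).

Seeber, R., Tranninger, M. (2021). Integral state-feedback control of linear time-varying systems: A performance preserving approach. arXiv:2111.03380.

Seron, M. M., Braslavsky, J. H., Goodwin, G. C. (1997). *Fundamental Limitations in Filtering and Control*. Springer.

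Solo, V. (1994). On the stability of slowly time-varying linear systems. *Mathematics of Control, Signals, and Systems* 7, 331–350.

Zha, J., Zhang, Z. (2026). Robust output regulation of uncertain linear time-varying systems. arXiv:2601.17464.

Zhang, Q. (2002). Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems. *IEEE Transactions on Automatic Control* 47, 525–529.

Zhang, Z., Serrani, A. (2006). The linear periodic output regulation problem. *Systems & Control Letters* 55, 518–529.
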